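\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\ZZ}{\mathbf Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\Lc}{\mathcal L}

\title{Fastest-mixing update profiles for the biased card shuffle:\\ the cycloid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A step of the biased card shuffle picks two adjacent positions in a deck of $n$ cards, sorts the two cards with a fixed probability $p>1/2$, and anti-sorts them otherwise. If the positions are picked uniformly, the mixing time is known to be asymptotic to $2n^2/(2p-1)$. We ask how the positions should be picked.

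We show that the infimum of the constants obtainable from continuous densities on the positions is $3/2$ in place of $2$, and that densities approach this value only by converging to one arch of a cycloid. The cycloid, raised by a suitable vanishing floor, gives cutoff at $\frac32 n^2/(2p-1)$. A reversed deck then has the same limit shape as the ranks of uniform points in a disc under a rotating projection. We also show:

(i) that weights depending on time cannot improve on $3/2$, provided that they vary slowly from one position to the next, and

(ii) that for $p=1$, which is sorting by independent and identically distributed adjacent comparisons, $\frac32n^2$ is asymptotically optimal among \emph{all} fixed weights, and every asymptotically optimal choice converges to the cycloid.

For $p<1$ we do not treat weights that oscillate on the scale of single positions.
\end{abstract}

\section{Introduction and summary.}

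Fix $p\in(1/2,1]$ and write $q:=1-p$ and $b:=p-q$. In a deck of $n$ cards, an \emph{update at bond $i$} puts the cards in positions $i$ and $i+1$ in increasing order with probability $p$ and in decreasing order with probability $q$. Call its kernel $K_i$. Nonnegative weights satisfying
\begin{equation}\label{ladder}
w_1+\cdots+w_{n-1}=1
\end{equation}
define the shuffle $\sum_i w_iK_i$. For every choice of weights, the Mallows distribution $\pi(\sigma)\propto(q/p)^{\mathrm{inv}(\sigma)}$ is stationary; when $p=1$ this is the point mass at the sorted deck. Let $\tmix=\tmix(w,\varepsilon)$ be the number of steps needed to come within total variation distance $\varepsilon$ of $\pi$ from every initial deck. Throughout, $p$ and $\varepsilon\in(0,1)$ are fixed and $n\to\infty$. Which weights minimize $\tmix$?

The question joins two parts of a paper of Fill and Kahn \cite{FK}. Their Section~7 imposes (\ref{ladder}), under the name ``ladder condition,'' on one card of the \emph{unbiased} shuffle, following the ladder game of \cite{LM}. There the parabolic weights $w_i\propto i(n-i)$ minimize the relaxation time \cite{Fie,SBXD}, and Fill and Kahn prove that the square roots of these weights minimize the Lov\'asz--Winkler mixing time. Their Section~8.3 turns to the \emph{biased} kernels $K_i$ and shows that extra updates do not delay mixing from an extreme deck. So more weight is welcome at every bond, but this does not tell us how to divide a fixed budget.

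The unbiased shuffle is now well understood. Platnick and Anand \cite{PA} show that the best schedule of fair swaps has length $(\frac1{24}+o(1))n^3\log n$ and uses the bonds with parabolic frequencies; see \cite{TY} for cutoff with nonuniform rates. For the biased shuffle with uniform weights, Benjamini, Berger, Hoffman and Mossel \cite{BBHM} proved that $\tmix$ has order $n^2$. Labb\'e and Lacoin \cite{LL} proved that $\tmix\sim2n^2/b$, and Zhang \cite{Zh} found the cutoff profile. The case $p=1$ is the oriented swap process of \cite{AHR}. Systematic scans are studied in \cite{DR}, biases depending on the cards in \cite{GLV}, and the order of magnitude of sorting by weighted long-range comparisons in \cite{OT}. We know of no earlier work that optimizes the weights (\ref{ladder}) for $p>1/2$, or that finds weights improving on $2n^2/b$.

By a \emph{profile} we mean a continuous probability density $a$ on $[0,1]$ that is positive on $(0,1)$. Its weights are $w_i\propto a(i/n)$. The \emph{cycloid profile} $a_*$ is given by
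\begin{equation}\label{cycloid}
x=\frac{\psi-\sin\psi}{2\pi},\qquad a_*(x)=\frac23(1-\cos\psi),\qquad 0\le\psi\le2\pi .
\end{equation}
Our main result (Theorems \ref{Tupper} and \ref{Tlower}) is that the weights of a profile $a$ satisfy
\begin{equation}\label{sandwich}
\frac3{2b}\int_0^1\frac{a_*^2}{a}\;\le\;\liminf\frac{\tmix}{n^2}\;\le\;\limsup\frac{\tmix}{n^2}\;\le\;\frac3{2b}\max\frac{a_*}{a},
\end{equation}
where for the last inequality we assume $\min a>0$. The left side is at least $\frac3{2b}(1+\|a-a_*\|_1^2)$. Hence the infimum over profiles is $3/(2b)$, and it is approached only at the cycloid. For a suitable sequence $\delta_n\to0$, the weights of $(1-\delta_n)a_*+\delta_n$ give cutoff at $3n^2/(2b)$ (Corollary~\ref{Copt}). We use the floor $\delta_n$ because $a_*$ vanishes at the ends of the deck, and we do not prove cutoff without it.

In Section~\ref{Sheights} we collect tools for comparing the shuffle with solutions of a Hamilton--Jacobi equation. In Section~\ref{Sdisc} we solve that equation for the cycloid. The solution is geometric: rank uniform points of a disc by their projections on a line, and turn the line at constant speed through half a revolution. Sections \ref{Supper} and \ref{Slower} prove the two sides of (\ref{sandwich}).

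In Section~\ref{Stime} we let the weights change at every step. If they vary slowly from bond to bond, then $3/(2b)$ is still a lower bound (Theorem~\ref{Ttime}). The proof explains the constant: about $n^2/2$ inversions must be removed, and a step removes at most $b/3$ of them on average.

In Section~\ref{Sall} we take $p=1$ and drop every regularity assumption on the (time-independent) weights. The minimum of $\tmix$ over all of (\ref{ladder}) is then asymptotic to $\frac32n^2$, and the cycloid is the only limit of optimal weights (Theorem~\ref{Tall}). For $p<1$ we leave open whether rapidly oscillating fixed weights can beat $3/(2b)$.

\section{Heights and barriers.}\label{Sheights}

\subsection{Heights.}
Let $\sigma(j)$ be the card in position $j$. The \emph{heights}
\[
h_k(i):=\#\{j>i:\sigma(j)\le k\},\qquad 1\le k<n,\quad 0\le i\le n,
\]
determine $\sigma$. They satisfy $h_k(0)=k$, $h_k(n)=0$ and $h_k(i-1)-h_k(i)\in\{0,1\}$. The sorted deck has the least heights, $(k-i)_+$, and the reversed deck has the greatest, $\min\{k,n-i\}$. An update at bond $i$ changes only the values $h_k(i)$. The new value is
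\begin{equation}\label{rule}
\max\{h_k(i-1)-1,\,h_k(i+1)\}\quad\text{or}\quad\min\{h_k(i-1),\,h_k(i+1)+1\},
\end{equation}
according as we sort or anti-sort. Both rules are monotone and commute with the addition of constants, and the first value is at most the second. In particular, if all decks receive the same updates, then all have coalesced once the two extreme decks have.

Except in Section~\ref{Stime}, we work in continuous time. Bond $i$ carries a Poisson process of \emph{marks} with rate $a_i:=nw_i$, each mark being a sort with probability $p$ and an anti-sort otherwise. We write $h_k(i,s)$ for the heights at time $s$ \emph{starting from the reversed deck}, and ``whp'' for ``with probability tending to $1$.'' We say that \emph{the rates converge to $a$} if $\max_i|a_i-a(i/n)|\to0$. The rates of a profile converge to that profile.

The number of marks by time $tn$ is Poisson with mean $tn^2$, and the worst-case distance from $\pi$ is nonincreasing in the number of steps. So $\limsup\tmix/n^2\le t$ if the extreme decks coalesce whp by time $tn$, and $\liminf\tmix/n^2\ge t$ if the distance at time $tn$ tends to $1$.

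For lower bounds we use two simple facts. Under $\pi$ the number of inversions is a sum of $n$ truncated geometric variables, so its mean is at most $nq/b$. A deck with $h_k(i)\ge(k-i)_++e$ for some $i$ and $k$ has at least $e^2$ inversions. Thus under $\pi$, whp, all heights are within $o(n)$ of their least values.

When $p=1$ we also use the standard last-passage representation. Call the cards $1,\dots,k$ small and the others large. The $u$th small card from the left passes the $v$th large card from the right at bond $n-k+u-v$. The time at which $h_k$ becomes minimal therefore has the law of
\begin{equation}\label{lpp}
\max_\Gamma\sum_{(u,v)\in\Gamma}\frac{\xi_{u,v}}{a_{n-k+u-v}},
\end{equation}
where the $\xi_{u,v}$ are independent standard exponentials and $\Gamma$ ranges over up-right paths from $(1,1)$ to $(k,n-k)$.

\subsection{Comparison with constant rates.}
The rules (\ref{rule}) make sense for any $h\colon\ZZ\to\ZZ$ with steps in $\{0,-1\}$. With marks of rate $1$ at every bond, the differences $h(i-1)-h(i)$ form the asymmetric simple exclusion process on $\ZZ$, with jump rates $p$ to the left and $q$ to the right. Put $J(\rho):=\rho(1-\rho)$. We use three classical facts about this process; the limits are in probability as $s\to\infty$.
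\begin{itemize}
\item[(E1)] If $h(0,0)=0$ and the initial differences are independent Bernoulli$(\rho)$ variables, then $h(0,s)/s\to-bJ(\rho)$; see \cite{FF}.
\item[(E2)] If $h(i,0)=-i_+$, then $h(\lfloor b(2\rho-1)s\rfloor,s)/s\to-b\rho^2$ for $0<\rho<1$; see \cite{Ro,AV,BF}.
\item[(E3)] Every translation-invariant stationary law is a mixture of Bernoulli product measures; see \cite[Chapter VIII, Section 3]{Li}.
\end{itemize}
The next lemma transfers (E1) and (E2) to nearly constant rates.

\begin{lemma}\label{Lperturb}
Let $0<\eta<A$, $s>0$ and $R:=\lceil12As\rceil$. Let $h$ and $h'$ be height processes that are defined at least on $[i_0-R,i_0+R]$ and follow (\ref{rule}) in its interior. Suppose that at each of these bonds the marks used by at least one process have rate at most $A$, and the marks used by only one have rate at most $\eta$. Then, outside an event of probability at most $e^{-As}$ that depends only on the marks,
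\[
h(i_0,s)-h'(i_0,s)\le\max_{|i-i_0|\le R}\,[h(i,0)-h'(i,0)]+\frac{12As}{\log(A/\eta)} .
\]
\end{lemma}

\begin{proof}
Let $\Delta:=h-h'$. Just after a shared mark at $i$ we have $\Delta(i)\le\max\{\Delta(i-1),\Delta(i+1)\}$ by (\ref{rule}). At all times $\Delta(i)\le\Delta(i+1)+1$. Trace a path backward in time from $(i_0,s)$, stepping at each mark that it meets to a neighbor where $\Delta$ is larger. Then $\Delta(i_0,s)$ is at most the initial value of $\Delta$ at the end of the path, plus the number of unshared marks met.

Consider all chains of $m\le R$ marks with decreasing times, the first at $i_0$ and each later one at a bond adjacent to its predecessor. Give weight $e^m(A/\eta)^u$ to a chain with $u$ unshared marks. The expected total weight is at most
\[
\sum_{m\ge0}\frac{(2e)^m(2As)^m}{m!}=e^{4eAs}\le e^{11As}.
\]
By Markov's inequality, except with probability $e^{-As}$ every chain has $m+u\log(A/\eta)<12As$. The path then meets fewer than $R$ marks, and the bound follows.
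\end{proof}

\subsection{Barriers.}
Hydrodynamic limits for exclusion with smoothly varying rates are known \cite{CR,Ba}. We need only the following comparison on the segment, which we prove by the usual argument for monotone schemes \cite{BS}.

\begin{proposition}\label{Pbarrier}
Suppose that the rates converge to a continuous function $a\ge0$ and that $k/n\to\kappa$. Let $\phi$ be continuous on $[0,1]\times[0,T]$ and $C^1$ in the interior, with $-\partial_x\phi\in[0,1]$ and
\[
\phi(0,t)=\kappa,\qquad\phi(1,t)=0,\qquad\phi(x,0)=\min\{\kappa,1-x\}.
\]
If $\partial_t\phi\ge-b\,a(x)J(-\partial_x\phi)$, then for each $\beta>0$, whp,
\[
h_k(i,tn)\le n[\phi(i/n,t)+\beta]\qquad\text{for all $i$ and all $t\le T$.}
\]
If instead $\partial_t\phi\le-b\,a(x)J(-\partial_x\phi)$, then whp $h_k(i,tn)\ge n[\phi(i/n,t)-\beta]$ for all $i$ and all $t\le T$.
\end{proposition}

\begin{proof}
We prove the first assertion. The second follows in the same way, with the two processes in Lemma~\ref{Lperturb} interchanged. Put $e(t):=\max_i[h_k(i,tn)/n-\phi(i/n,t)]$. Fix $A>\max a$, then a small $\delta>0$, and then a step $\tau$ with $13A\tau<\delta/2$. Terms $o(\tau)$ below are deterministic, refer to $\tau\to0$ with $\delta$ fixed, and are uniform in $x$ and $t$.

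Let $x\in[\delta,1-\delta]$, $t\in[\delta,T-\delta-\tau]$ and $\rho:=-\partial_x\phi(x,t)$. For $|i/n-x|\le13A\tau$,
\[
h_k(i,tn)/n\le e(t)+\phi(x,t)-\rho\,(i/n-x)+o(\tau).
\]
At time $tn$ start a process on $\ZZ$ with Bernoulli$(\rho)$ differences and constant rate $a(x)$, sharing as many marks with the deck as possible. On the window just described, the unshared marks have a rate that tends to $0$ with $\tau$. Lemma~\ref{Lperturb}, the law of large numbers and (E1) give, whp,
\begin{align*}
h_k(\lfloor xn\rfloor,(t+\tau)n)/n&\le e(t)+\phi(x,t)-b\,a(x)J(\rho)\tau+o(\tau)\\
&\le e(t)+\phi(x,t+\tau)+o(\tau).
\end{align*}
Apply this on a grid of values $x$ with mesh $\tau^2$. Both $h_k/n$ and $\phi$ are $1$-Lipschitz in $x$, so the bound extends to all of $[\delta,1-\delta]$. Outside that interval they differ by at most $2\delta$, because their boundary values agree in the limit. Hence whp $e(t+\tau)\le\max\{e(t),2\delta\}+o(\tau)$.

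There are at most $T/\tau$ steps, so the accumulated error vanishes with $\tau$. Finally, during any given time interval of length $t'n$, whp no bond has more than $2At'n$ marks, and so no height moves by more than this. That covers the times between steps and the intervals $[0,\delta]$ and $[T-\delta-\tau,T]$. Let $\tau\to0$ and then $\delta\to0$.
\end{proof}

\section{The cycloid and the rotating disc.}\label{Sdisc}

Let $F(y):=\frac2\pi\int_{-1}^y\sqrt{1-v^2}\,dv$ be the semicircle distribution function. Define $\alpha(x)\in[0,\pi]$ by $x=F(-\cos\alpha(x))$. Then $\psi=2\alpha$ in (\ref{cycloid}), and
\begin{equation}\label{astar}
a_*(F(y))=\tfrac43(1-y^2),\qquad\alpha'(x)=\frac{2\pi}{3a_*(x)} .
\end{equation}
The semicircle law has variance $1/4$, so $\int a_*=1$.

Let $Z$ be uniform in the unit disc, let $e_\theta:=(\cos\theta,\sin\theta)$, and put $X_\theta:=F(\langle Z,e_\theta\rangle)$. Each $X_\theta$ is uniform on $[0,1]$, and $X_\pi=1-X_0$. We think of $X_\theta$ as the position at angle $\theta$ of a card with label $X_\pi$. The corresponding heights are
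\[
\Phi_\kappa(x,\theta):=\PP(X_\pi\le\kappa,\ X_\theta>x),\qquad0\le\theta\le\pi .
\]
They run from $\min\{\kappa,1-x\}$ at $\theta=0$ to $(\kappa-x)_+$ at $\theta=\pi$.

\begin{lemma}\label{Ldisc}
Let $0<\kappa<1$.

\textup{(a)} The function $\Phi_\kappa$ is $C^1$ on $(0,1)\times(0,\pi)$. There $\rho:=-\partial_x\Phi_\kappa\in[0,1]$, and
\[
\partial_\theta\Phi_\kappa=-\frac3{2\pi}\,a_*(x)J(\rho).
\]

\textup{(b)} If $\theta\ge\pi-\alpha(x)+\alpha(\kappa)$, then $\Phi_\kappa(x,\theta)=0$.
\end{lemma}

\begin{proof}
Write $x=F(y)$ and $\ell:=\sqrt{1-y^2}$. Then $\pi\Phi_\kappa(x,\theta)$ is the area of the intersection of the caps $\{\langle z,e_0\rangle\ge\cos\alpha(\kappa)\}$ and $\{\langle z,e_\theta\rangle>y\}$.

(a) The second cap is bounded by the chord $\{ye_\theta+ve_{\theta+\pi/2}:|v|\le\ell\}$. A point of this chord is in the first cap when $v\le(y\cos\theta-\cos\alpha(\kappa))/\sin\theta$. These points form an initial segment $-\ell\le v\le(2\rho-1)\ell$, where $\rho\in[0,1]$ depends continuously on $(x,\theta)$. Thus $\partial_y\Phi_\kappa=-2\ell\rho/\pi$, and $F'(y)=2\ell/\pi$ gives $\partial_x\Phi_\kappa=-\rho$. As $\theta$ increases, the chord moves out of its cap with signed speed $v$ at the point $v$. Therefore
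\[
\partial_\theta\Phi_\kappa=\frac1\pi\int_{-\ell}^{(2\rho-1)\ell}v\,dv=-\frac2\pi\,\ell^2J(\rho),
\]
and $\ell^2=\frac34a_*(x)$ by (\ref{astar}).

(b) The arcs of the two caps have centers $0$ and $\theta$, and half-widths $\alpha(\kappa)$ and $\pi-\alpha(x)$. Under the hypothesis the arcs do not overlap, so neither do the caps.
\end{proof}

\begin{corollary}\label{Cdisc}
Suppose that the rates converge to a continuous function $a$, and that $3a_*/(2T)\le ba$. Then for each $\beta>0$, whp,
\begin{equation}\label{good}
h_k(i,tn)\le n[\Phi_{k/n}(i/n,\pi t/T)+\beta]\qquad\text{for all $i$, $k$ and $t\le T$.}
\end{equation}
If $a=a_*$ and $T=3/(2b)$, then the matching lower bound also holds whp.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{Pbarrier} to $\Phi_\kappa(x,\pi t/T)$ for $\kappa$ in a fine finite grid. Both $h_k/n$ and $\Phi_\kappa$ are $1$-Lipschitz in $\kappa=k/n$.
\end{proof}

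The heights determine the joint distribution of position and label. Passing back to discrete time, we obtain the limit shape.

\begin{theorem}\label{Tshape}
Suppose that $\max_i|nw_i-a_*(i/n)|\to0$, and fix $0\le\theta<\pi$. Let $\sigma$ be the deck after $\lfloor3\theta n^2/(2\pi b)\rfloor$ steps from the reversed deck. Then the empirical distribution of the points $(j/n,\sigma(j)/n)$ converges weakly, in probability, to the law of $(X_\theta,X_\pi)$.
\end{theorem}

\begin{remark}
Rotating projections also describe uniformly random sorting networks, as conjectured in \cite{AHRV} and proved in \cite{Da}; see also \cite{PT}. The planar law there is the projection of surface measure on a sphere. Here it is uniform on the disc.
\end{remark}

\section{An upper bound.}\label{Supper}

In this section we prove the right side of (\ref{sandwich}).

\begin{theorem}\label{Tupper}
The weights of a profile $a$ with $\min a>0$ satisfy
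\[
\limsup_{n\to\infty}\frac{\tmix}{n^2}\le\frac3{2b}\max\frac{a_*}a .
\]
\end{theorem}

Corollary~\ref{Cdisc} allows $o(n)$ cards to remain far from home. As in \cite{LL}, we first rule out such cards and then apply an exponential contraction. For the first step we use a dual random walk, in place of the stationary comparison process of \cite{LL}.

Both steps rest on G\"artner's transform \cite{Ga}. Suppose that $p<1$ and put $\gamma:=p/q$. After an update at bond $i$, the conditional mean of $\gamma^{h_k(i)}$ is $p\gamma^{h_k(i+1)}+q\gamma^{h_k(i-1)}$, as one checks for each of the three values of $h_k(i-1)-h_k(i+1)$. So from any initial deck the vector $\EE\gamma^{h_k}$ evolves under the semigroup $e^{sQ}$, where
\begin{equation}\label{Q}
(Qf)(i):=a_i[pf(i+1)+qf(i-1)-f(i)],\qquad0<i<n,
\end{equation}
generates a birth-and-death chain absorbed at $0$ and $n$.

\begin{lemma}\label{Lstraggle}
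Let $a$ be as in Theorem~\ref{Tupper}, let $T>\frac3{2b}\max(a_*/a)$ and $\delta>0$, and put $M:=\lceil\delta n\rceil$. Then whp the heights at time $Tn$ satisfy
\begin{equation}\label{home}
h_k(i)=(k-i)_+\qquad\text{whenever }|i-k|\ge M .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $p<1$. Indeed, if $p=1$ then the hypothesis on $T$ holds for a slightly smaller $p$, and turning anti-sorts into sorts only lowers heights. Reflecting both positions and labels replaces $a$ by $a(1-\cdot)$ and preserves the reversed deck and $a_*$. So it suffices to show that whp $h_k(k+M,Tn)=0$ for every $k<n-M$. All estimates below are uniform in $k$.

Choose $\eta>0$ with $(1+\eta)\,3a_*/(2T)\le ba$, and let $g:=(1+\eta)/(ba)$. By (\ref{astar}),
\begin{equation}\label{gbound}
g\le(T/\pi)\,\alpha'.
\end{equation}
Since $g$ is bounded and $\alpha'$ is not, $\int_0^1g<T$. For $i\ge k$ define
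\[
\Xi(i,s):=s-Tn+\sum_{j=k+1}^ig(j/n).
\]

Let $W$ be the chain with generator $Q$ started at $k+M$. Let $S$ be the first time $r$ at which $W_r=n$ or $\Xi(W_r,Tn-r)\le0$. Since $\Xi(k,s)\le0$ for $s\le Tn$, we have $W_r\ge k$ for $r\le S$. For large $n$ we have $\Xi(i,0)<0$ for all $i$, and so $S<Tn$. Before time $S$, when $W_r=i$, the process $\exp[-\lambda\Xi(W_r,Tn-r)]$ has relative drift
\[
\lambda+a_i\bigl[pe^{-\lambda g((i+1)/n)}+qe^{\lambda g(i/n)}-1\bigr]=-\lambda\eta+O(\lambda^2)+o(1).
\]
This is negative for a small fixed $\lambda>0$ and all large $n$. Since $\Xi(k+M,Tn)\ge\delta n\min g$, optional stopping gives
\begin{equation}\label{walk}
\PP(W_S\ne n)\le e^{-cn},\qquad c:=\lambda\delta\min g .
\end{equation}

Now choose $\beta>0$ with $2\beta\log\gamma<c$. Let $\zeta$ be the first time in $[0,Tn]$ at which one of the inequalities (\ref{good}) fails, with $\zeta:=\infty$ if none does. By Corollary~\ref{Cdisc}, $\zeta=\infty$ whp. Put
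\[
u(i,s):=\EE\bigl[\gamma^{h_k(i,s)}-1;\ \zeta>s\bigr].
\]
Then $u(n,s)=0$. Suppose that $i\ge k$, $s\le Tn$ and $\Xi(i,s)\ge-1-\max g$. By (\ref{gbound}), the angle $\theta=\pi s/(Tn)$ is then at least $\pi-\alpha(i/n)+\alpha(k/n)-o(1)$. Lemma~\ref{Ldisc} gives $\Phi_{k/n}(i/n,\theta)=o(1)$, and so
\begin{equation}\label{ubound}
u(i,s)\le\gamma^{2\beta n}.
\end{equation}

For $s\le s'$ we have $\{\zeta>s'\}\subseteq\{\zeta>s\}$, so the Markov property yields $u(\cdot,s')\le e^{(s'-s)Q}u(\cdot,s)$. Hence $u(W_r,Tn-r)$ is a bounded submartingale. We stop its right-continuous version at $S$. At that time $\Xi\ge-\max g$, so (\ref{walk}) and (\ref{ubound}) give
\[
(\gamma-1)\,\PP\bigl(h_k(k+M,Tn)\ge1,\ \zeta=\infty\bigr)\le u(k+M,Tn)\le\gamma^{2\beta n}e^{-cn}.
\]
The right side is exponentially small, and we may sum over $k$.
\end{proof}

\begin{lemma}\label{Lfinish}
There is a constant $C$, depending only on $p$ and $\min a>0$, with the following property. Let two decks have heights $h^-_k\le h^+_k$ for all $k$, and let $h^+$ satisfy (\ref{home}) with $M=\lceil\delta n\rceil$. Then under common marks the decks coalesce whp within time $CM$.
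\end{lemma}

\begin{proof}
First let $p<1$. Fix $k$ and put
\[
V(i):=\gamma^{(i-k)/2}\bigl(\gamma^{h_k^+(i)}-\gamma^{h_k^-(i)}\bigr)\ge0 .
\]
Initially $V(i)=0$ for $|i-k|\ge M$, and $V(i)\le\gamma^{3M/2}$ elsewhere. By (\ref{Q}), the mean $v:=\EE V$ solves
\[
\partial_sv(i)=a_i\bigl[\sqrt{pq}\,(v(i+1)+v(i-1))-v(i)\bigr],\qquad v(0)=v(n)=0 .
\]
The maximum principle gives $v\le\gamma^{3M/2}\exp[-(1-2\sqrt{pq})\,s\min_ia_i]$. If $h_k^+(i)>h_k^-(i)$, then $V(i)\ge\gamma-1$, because $h_k^-(i)\ge(k-i)_+$. Markov's inequality and a union bound over $i$ and $k$ complete this case.

Now let $p=1$. By (\ref{home}) and monotonicity, the time until $h_k^+$ is minimal is dominated by a last-passage time (\ref{lpp}) in a rectangle with sides at most $M$. There are at most $4^M$ paths, each with fewer than $2M$ terms. Since $\EE e^{\xi/2}=2$, this time exceeds $8M/\min_ia_i$ with probability at most $(16e^{-4})^M$. Again we sum over $k$.
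\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tupper}]
By the two lemmas, the extreme decks coalesce whp by time $Tn+C\lceil\delta n\rceil$. Let $\delta$ decrease to $0$ and $T$ decrease to $\frac3{2b}\max(a_*/a)$.
\end{proof}

\section{The cycloid is the fastest profile.}\label{Slower}

We turn to the left side of (\ref{sandwich}).

\begin{theorem}\label{Tlower}
The weights of any profile $a$ satisfy
\[
\liminf_{n\to\infty}\frac{\tmix}{n^2}\ge\frac3{2b}\int_0^1\frac{a_*^2}a\ge\frac3{2b}\bigl(1+\|a-a_*\|_1^2\bigr).
\]
\end{theorem}

Each trajectory in the rotating disc gives a lower bound, and we average these bounds. The averaging is modeled on the proof of Pu's systolic inequality \cite{Pu}. For $p=1$, the bound from a single trajectory is an instance of the variational formula for inhomogeneous last-passage percolation; see \cite{GKS}. For use in Section~\ref{Sall}, the next proposition does not require the rates to be normalized.

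\begin{proposition}\label{Pchar}
Suppose that the rates converge to a continuous function $a$ that is positive on $(0,1)$. Let $k=\lfloor n/2\rfloor$, and for $-1<r<1$ put
\[
T(r):=\frac3{2\pi b}\int_0^\pi\frac{a_*}a\bigl(F(r\sin\theta)\bigr)\,d\theta .
\]

\textup{(a)} If $t<T(r)$, then there is $\beta>0$ such that whp $\max_i[h_k(i,tn)-(k-i)_+]\ge\beta n$.

\textup{(b)} We have $\sup_rT(r)\ge\frac3{2b}\int_0^1a_*^2/a$.
\end{proposition}

\begin{proof}
(a) Follow the point $(0,r)$ of the disc. Its position is $x=F(r\sin\theta)$, which stays in a compact subset of $(0,1)$. Put $H:=\Phi_{1/2}(x,\theta)$. The point $(0,r)$ is the intersection of the two chords in the proof of Lemma~\ref{Ldisc}. In the notation of that proof, $(2\rho-1)\ell=r\cos\theta$, and so $0<\rho<1$. Differentiating,
\[
\frac{dx}{d\theta}=\frac3{2\pi}a_*(x)(2\rho-1),\qquad
\frac{dH}{d\theta}=-\rho\,\frac{dx}{d\theta}-\frac3{2\pi}a_*(x)J(\rho)=-\frac3{2\pi}a_*(x)\rho^2 .
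\]
Change the parameter to $t\in[0,T(r)]$ by $dt/d\theta=3a_*(x)/(2\pi b\,a(x))$. Then
\begin{equation}\label{ode}
\dot x=b\,a(x)(2\rho-1),\qquad\dot H=-b\,a(x)\rho^2 .
\end{equation}
Moreover $x(0)=x(T(r))=H(0)=1/2$ and $H(T(r))=0$.

We claim that for each $t\le T(r)$ and each $e>0$, whp
\begin{equation}\label{along}
h_k(\lfloor x(t)n\rfloor,tn)\ge n[H(t)-e].
\end{equation}
This is true at $t=0$. Suppose that it holds for given $t$ and $e$, and put $i_0:=\lfloor x(t)n\rfloor$. Every height function satisfies $h_k(i)\ge h_k(i_0)-(i-i_0)_+$. At time $tn$, start a process on $\ZZ$ from the right side of this inequality, with constant rate $a(x(t))$. By (E2) and (\ref{ode}), after a further time $\tau n$ its height at $\lfloor x(t+\tau)n\rfloor$ is whp at least $n[H(t+\tau)-e-o(\tau)]$. By Lemma~\ref{Lperturb}, the same is true of $h_k$. The error $o(\tau)$ is uniform in $t$, so iterating and letting $\tau\to0$ proves the claim.

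By (\ref{ode}), both $H$ and $H+x$ are strictly decreasing, the latter with derivative $-b\,a(x)(1-\rho)^2$. Their final values are $0$ and $1/2$. Hence $H(t)>(1/2-x(t))_+$ for $t<T(r)$, and (a) follows from (\ref{along}).

(b) The mean of $T(r)$ and $T(-r)$ is $3/(2b)$ times the average of $(a_*/a)(F(z_2))$ over the circle $|z|=|r|$. Give the disc the rotation-invariant probability density $\frac2\pi(1-|z|^2)$. Then $z_2$ has density
\[
\frac8{3\pi}(1-y^2)^{3/2}=a_*(F(y))F'(y),
\]
so $F(z_2)$ has density $a_*$. Averaging over the radius gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tlower}]
The event in Proposition~\ref{Pchar}(a) has $\pi$-probability tending to $0$. With part (b), this gives the first inequality. For the second, $\int a_*^2/a=1+\int(a-a_*)^2/a$, and the last integral is at least $\|a-a_*\|_1^2$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{corollary}\label{Copt}
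\textup{(a)} The infimum over profiles of $\limsup\tmix/n^2$ is $3/(2b)$. Any sequence of profiles approaching the infimum converges to $a_*$ in $L^1$.

\textup{(b)} There is a sequence $\delta_n\to0$ such that the weights $w_i\propto(1-\delta_n)a_*(i/n)+\delta_n$ satisfy $\tmix\sim3n^2/(2b)$ for every $\varepsilon\in(0,1)$.
\end{corollary}

\begin{proof}
For the profile $(1-\delta)a_*+\delta$, Theorem~\ref{Tupper} gives the bound $3/(2b(1-\delta))$. With Theorem~\ref{Tlower}, this proves (a). A diagonal argument in $\delta$ and $\varepsilon$ gives the upper bound in (b). The rates in (b) converge to $a_*$, so Proposition~\ref{Pchar} gives the lower bound.
\end{proof}

\begin{remark}
(a) We have $T(0)=2/(b\,a(1/2))$. If $\min a>0$ and $a_*/a$ is largest at $1/2$, this agrees with Theorem~\ref{Tupper}, and there is cutoff at $T(0)n^2$. The case $a\equiv1$ is the theorem of Labb\'e and Lacoin.

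(b) The weights that are best for the unbiased ladder are not best here. For the square-root profile $\frac8\pi\sqrt{x(1-x)}$ of \cite{FK} we get $T(0)=\pi/(2b)$. By Fatou's lemma and (\ref{astar}), $\liminf_{r\uparrow1}T(r)\ge\frac2b\int_{1/2}^1dx/a(x)$ for any profile. So for the parabola $6x(1-x)$ we have $\tmix/n^2\to\infty$.
\end{remark}

\section{Can time-dependent weights do better? (No, if they vary slowly in space.)}\label{Stime}

In this section we return to discrete time. At step $s$ the bond is drawn, independently of the past, from a prescribed probability vector $w^{(s)}$. Set $w^{(s)}_0=w^{(s)}_n=0$.

\begin{theorem}\label{Ttime}
Let $\delta>0$ and $m=m_n\le(\frac3{2b}-\delta)n^2$. Suppose that
\begin{equation}\label{slow}
\sum_{s=1}^m\sum_{i=0}^{n-1}\bigl|w^{(s)}_{i+1}-w^{(s)}_i\bigr|=o(n^2).
\end{equation}
Then after $m$ steps from the reversed deck, the total variation distance from $\pi$ tends to $1$.
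\end{theorem}

No regularity in $s$ is required. Condition (\ref{slow}) holds for every profile, and also whenever the vectors $w^{(s)}$ are unimodal with $\max_{s,i}w^{(s)}_i\to0$. In particular, it holds for the weights of Corollary~\ref{Copt}(b), so the constant is sharp. Some hypothesis is needed, since for $p=1$ a deterministic bubble sort takes only $\binom n2$ steps.

The theorem rests on a lemma about the shuffle of a doubly infinite deck $c\in\{1,\dots,L\}^{\ZZ}$ with $L$ colors. Let $\Lc=\sum_i\Lc_i$ be its generator, with rate $1$ at each bond. The mean number of inversions removed by an update at bond $0$ is
\[
D(c):=p\,\one\{c_0>c_1\}-q\,\one\{c_0<c_1\}.
\]

\begin{lemma}\label{Lthird}
Let $\mu$ be a translation-invariant law with $\int\Lc f\,d\mu=0$ for all local functions $f$. Then $\int D\,d\mu\le b/3$.
\end{lemma}

For $p=1$, the number $1/3$ is familiar as the probability that two neighbors in the TASEP speed process have strictly decreasing speeds \cite{AAV}.

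\begin{proof}
Expectations refer to $\mu$. For $0\le r\le L$ let $\eta^r_i:=\one\{c_i\le r\}$. By the ergodic theorem, the averages of $\eta^r$ over long intervals to the left or right of the origin converge to a shift-invariant variable $R_r$. We have $0=R_0\le R_1\le\cdots\le R_L=1$. Let
\[
J_r:=p\,\eta^r_1(1-\eta^r_0)-q\,\eta^r_0(1-\eta^r_1).
\]
We first show, with $R:=(R_0,\dots,R_L)$, that
\begin{equation}\label{current}
\EE[J_r\mid R]=bJ(R_r).
\end{equation}
Let $\varphi$ be a smooth positive function, and let $R^N$ be the vector of averages over $[1,N]$. Only two bonds can change $R^N$, and only by $O(1/N)$. For local $f$ we therefore have $\Lc(f\varphi(R^N))=\varphi(R^N)\Lc f+O(1/N)$. Letting $N\to\infty$ gives $\EE[\varphi(R)\Lc f]=0$. So the law proportional to $\varphi(R)\,d\mu$ is again stationary and translation-invariant. Under that law $\eta^r$ is a mixture of Bernoulli sequences, by (E3), and its density is $R_r$. Hence $\EE[\varphi(R)J_r]=b\,\EE[\varphi(R)J(R_r)]$, which proves (\ref{current}).

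Next let $I_N$ be the number of pairs $1\le i<j\le N$ with $c_i>c_j$. We compute the terms of $\EE\Lc I_N=0$. Each interior bond contributes $-\EE D$. A swap at bond $0$ occurs at rate $\varrho:=p\one\{c_0>c_1\}+q\one\{c_0<c_1\}$, and changes $I_N$ by $N(R_{c_0-1}-R_{c_1-1})+o(N)$. A swap at bond $N$ changes $I_N$ by $N(R_{c_N}-R_{c_{N+1}})+o(N)$. Both errors are in $L^1$. Divide by $N$, use translation invariance, and let $N\to\infty$:
\[
\EE D=\EE\bigl[\varrho\,(R_{c_0}+R_{c_0-1}-R_{c_1}-R_{c_1-1})\bigr]
=\EE\sum_{r=1}^{L-1}(R_{r+1}-R_{r-1})\,\varrho\,(\eta^r_1-\eta^r_0).
\]
Since $\varrho\,(\eta^r_1-\eta^r_0)=J_r$, equation (\ref{current}) turns this into
\[
\EE D=b\,\EE\sum_{r=0}^{L-1}(R_{r+1}-R_r)\bigl[J(R_r)+J(R_{r+1})\bigr].
\]
The sum is twice a trapezoidal sum for the concave function $J$, so it is at most $2\int_0^1J=1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Ttime}]
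Fix $L\ge2$ and give card $j$ the color $\lceil Lj/n\rceil$. Let $I_s$ count the inversions between cards of different colors after $s$ steps. Then $I_0=(1-1/L)n^2/2+O(n)$. If the theorem fails, then along a subsequence the event $E:=\{I_m\le n^{3/2}\}$ has probability bounded away from $0$. Since $I_s$ changes by at most $1$ per step, $m$ then has order $n^2$.

Extend the sequence of colors to $\ZZ$ by a fixed color. Let $c^{(s)}$ be the sequence after $s$ steps, and let $\tau_i$ be the shift by $i$. Define a probability measure $\mu_n$ by
\[
\int f\,d\mu_n:=\frac1m\sum_{s=1}^m\sum_iw_i^{(s)}\,\EE\bigl[f(\tau_ic^{(s-1)})\bigm|E\bigr].
\]
Pass to a further subsequence along which $\mu_n\to\mu$. By (\ref{slow}), $\mu$ is translation-invariant.

A martingale started at $0$ with $m$ bounded increments has $L^2$ norm $O(\sqrt m)$. Its conditional mean given $E$ is therefore $o(m)$. We use this observation twice.

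First, let $f$ be local. The process $\sum_{i=1}^nf(\tau_ic^{(s)})$ is $O(n)$ and has bounded increments. An update at bond $j$ changes it on average by $\tilde f(\tau_jc)$, where $\tilde f:=\sum_r(\Lc_rf)\circ\tau_{-r}$. The exceptions are bonds within a bounded distance of the ends, and by (\ref{slow}) their total weight over all steps is $o(m)$. The Doob decomposition now gives $\int\tilde f\,d\mu_n\to0$. By translation invariance, $\int\Lc f\,d\mu=0$.

Second, the Doob decomposition of $I_s$ gives
\[
I_0-\EE[I_m\mid E]=m\int D\,d\mu_n+o(m)\le(b/3+o(1))\,m,
\]
where we used Lemma~\ref{Lthird}. Thus $(1-1/L)/2\le1/2-b\delta/3$, which is false for large $L$.
\end{proof}

\section{Arbitrary weights for random sorting.}\label{Sall}

When $p=1$, the last-passage time (\ref{lpp}) is a convex function of the reciprocal rates. This lets us remove all regularity assumptions from Theorem~\ref{Tlower}.

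\begin{theorem}\label{Tall}
Let $p=1$, and put $\Delta(w):=\sum_i|w_i-a_*(i/n)/n|$. Uniformly over all time-independent weights satisfying (\ref{ladder}),
\[
\tmix\ge\tfrac32\bigl(1+\Delta(w)^2-o(1)\bigr)n^2 .
\]
Consequently $\min_w\tmix\sim\frac32n^2$, and any sequence of weights with $\tmix\sim\frac32n^2$ has $\Delta(w)\to0$.
\end{theorem}

\begin{proof}
It suffices to prove the inequality along an arbitrary sequence of weights. Fix $B>1$ and put $\tilde a_i:=\max\{a_i,1/B\}$ and $r_i:=1/\tilde a_i\le B$. Let $G_n(r)$ be the last-passage time (\ref{lpp}) for $k=\lfloor n/2\rfloor$ and rates $1/r_i$. In continuous time, the time to sort the reversed deck stochastically dominates $G_n(r)$. We claim that
\begin{equation}\label{EG}
\EE G_n(r)\ge\frac32\sum_ia_*(i/n)^2\,r_i-o(n).
\end{equation}

Fix a small $\eta>0$, and let $\ell:=\lfloor\eta n\rfloor$ and $n':=n-2\ell$. The $k\times(n-k)$ rectangle contains a $(k-\ell)\times(n-k-\ell)$ rectangle at each offset $(u_0,v_0)\in\{0,\dots,\ell\}^2$. The smaller rectangle is that of a deck of $n'$ cards whose bond $i$ is our bond $i+\ell+u_0-v_0$. Hence $\EE G_n(r)\ge\EE G_{n'}(r_{\cdot+j})$ for $j=0,\dots,2\ell$. By convexity,
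\[
\EE G_n(r)\ge\EE G_{n'}(\bar r),\qquad\bar r_i:=\frac1{2\ell+1}\sum_{j=0}^{2\ell}r_{i+j}.
\]
We have $\bar r_i\le B$ and $|\bar r_{i+1}-\bar r_i|\le B/(2\ell+1)$. Jensen's inequality and $\sum_ia_i=n$ give $1/\bar r_i\le n/(2\ell+1)+1/B$. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which the rates $1/\bar r_i$ converge to a positive continuous function. Proposition~\ref{Pchar} applies along it, and so
\[
\EE G_{n'}(\bar r)\ge\frac32\sum_{i<n'}a_*(i/n')^2\,\bar r_i-o(n).
\]
Since $a_*$ is uniformly continuous, this sum differs from the one in (\ref{EG}) by at most $Bn$ times a quantity that vanishes with $\eta$. This proves (\ref{EG}).

As a function of the variables $\xi_{u,v}$, the time $G_n(r)$ has squared gradient at most $nB^2$. The Poincar\'e inequality for independent standard exponentials, $\operatorname{Var}f\le4\EE|\nabla f|^2$, gives $\operatorname{Var}G_n(r)\le4nB^2$. So $G_n(r)=\EE G_n(r)+o(n)$ in probability. Write $a_i^*:=a_*(i/n)$. Passing back to discrete time, we obtain
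\[
\frac{2\,\tmix}{3n^2}\ge\frac1n\sum_i\frac{(a_i^*)^2}{\tilde a_i}-o(1)
=\frac1n\sum_i(2a_i^*-\tilde a_i)+\frac1n\sum_i\frac{(\tilde a_i-a_i^*)^2}{\tilde a_i}-o(1).
\]
Now $\frac1n\sum\tilde a_i\le1+1/B$ and $\frac1n\sum|\tilde a_i-a_i^*|\ge\Delta(w)-1/B$. By the Cauchy--Schwarz inequality, the right side is at least
\[
1-\frac1B+\frac{(\Delta(w)-1/B)_+^2}{1+1/B}-o(1).
\]
Letting $B\to\infty$ proves the inequality. The remaining assertions follow from it and Corollary~\ref{Copt}(b).
\end{proof}

\begin{remark}
For $p<1$ we know of no substitute for the convexity of (\ref{lpp}). We expect that $\min_w\tmix\sim3n^2/(2b)$ over all fixed weights in that case too. By Corollary~\ref{Copt}(b) and Theorem~\ref{Ttime}, this could fail only through weights for which $\sum_i|w_{i+1}-w_i|$ does not tend to $0$.
\end{remark}

\end{document}
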